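# Supervised autoencoders over convex classes of nonlinear encoders: Tight generalization bounds from reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Input reconstruction is a common auxiliary task, but the stability arguments that justify it treat linear models. We analyze supervised auto-encoders whose encoder ranges over an arbitrary convex class of bounded nonlinear maps. The decoders are fixed, the primary loss is convex and Lipschitz, and the reconstruction loss is strongly convex. Suppose the class has directional Rademacher complexity at most $\sqrt{D/s}$ on $s$ points. With $t$ samples and reconstruction weight $\lambda\le1$, we bound the expected generalization gap by $O((D/\lambda t)^{1/3})$, plus a term measuring how well the training inputs determine the encoder. The cube root is tight. When each code unit is a mixture of deep networks, $D$ is the complexity of one such network and neither term depends on the width. If a batch of test inputs is also reconstructed, the second term disappears, and the method learns every such class that any algorithm can learn for all convex Lipschitz losses. Finally, for the network classes and squared reconstruction error, logarithmically many rounds of reconstruction attain the minimax rate $\sqrt{D/t}$ up to logarithmic factors.

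## 1 Introduction

A wide representation can overfit even when each of its units is simple. For a general convex Lipschitz loss on $k$ units, uniform convergence needs a sample size proportional to $k$ [1–3], and empirical risk minimization can fail with fewer samples [4, 5]. For linear models, an $\ell_2$ penalty removes this dependence by making learning stable [4, 6].

Another option is to regularize with a task that needs no labels. Le, Patterson and White [7] studied the *supervised auto-encoder* (SAE), which predicts the target and reconstructs the input from one shared code. Building on an analysis of auxiliary tasks [8], they proved $O(1/t)$ stability for linear encoders with fixed decoders, assuming that the sample contains a small representative set. Jarrett and van der Schaar [9] gave a related result for linear target embeddings. Garg and Liang [10] treat nonlinear models, using unlabeled data to prune the hypothesis class. In multiclass classification, regularizers that depend on the unlabeled sample and the test input can learn every learnable class [11], although they are constructed specially for each class. Dependence on the test input alone does not suffice [12].

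These results leave open how much the ordinary reconstruction error achieves for nonlinear encoders, which appear in most of the experiments of [7]. In this work, we answer that question for convex classes of bounded encoders. As in [7], the decoders are fixed and the losses are convex. Our bounds hold in expectation, and we show the following.

- SAE is stable, with a bound that involves neither the weights nor the width (Theorem 1).
- If it also reconstructs the test inputs, SAE learns exactly the classes that are learnable for all convex Lipschitz losses (Theorems 2 and 3).
- For classes of complexity $D$ whose encoders are well determined by the sample, the worst-case gap has order $(D/\lambda t)^{1/3}$. The best weight gives excess risk of order $(D/t)^{1/4}$ (Corollary 1 and Theorem 4).
- For the same classes, repeated reconstruction with doubling weights improves this to $\sqrt{D/t}$, up to logarithms (Theorem 5).

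To our knowledge, these are the first width-independent guarantees obtained from reconstruction for nonlinear encoders with unrestricted inner weights.

## 2 Supervised autoencoders and nonlinear representations

Let $S$ consist of $t\ge2$ i.i.d. examples $z_i=(x_i,y_i)$ from a distribution $P$. An encoder $F$ maps inputs to a code space $\mathcal U$, which is $\mathbb R^k$ or a separable Hilbert space. Fixed decoders $W_p,W_r$ define the primary and reconstruction losses of a code $u$,

$$\ell_p(u,y)=L_p(W_pu,y),\qquad \ell_r(u,x)=L_r(W_ru,x).$$

Their expectations at $u=F(x)$ are $\mathcal L_p(F)$ and $\mathcal L_r(F)$. Given a class $\mathcal F$ and a weight $\lambda>0$, SAE returns

$$F_S\in\arg\min_{F\in\mathcal F}\ \frac1t\sum_{i=1}^t\big[\ell_p(F(x_i),y_i)+\lambda\,\ell_r(F(x_i),x_i)\big].\tag{1}$$

The *transductive* SAE also receives $t$ i.i.d. test inputs $x_i'$, without labels. It adds $\frac\lambda t\sum_i\ell_r(F(x_i'),x_i')$ to (1) and predicts on those inputs. To predict at a single input, one can complete the batch with $t-1$ further examples whose labels are discarded. Including the test input in the penalty is an idea from online regression [13] and test-time training [14]. For either version, the *excess risk* is the expected primary test loss minus $\inf_{\mathcal F}\mathcal L_p$.

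Our main example starts from a class $\mathcal H$ of $[-1,1]$-valued functions, such as all networks of a given architecture with clipped output. The encoders form a convex class

$$\mathcal F\subseteq\big\{k^{-1/2}(h_1,\dots,h_k):\ h_j\in\operatorname{conv}\mathcal H\big\}.\tag{2}$$

Each code unit mixes arbitrarily many networks, and all their inner weights are trained.

Throughout, we assume that minimizers exist and are chosen measurably, and that the suprema below are measurable.

## 3 Stability and generalization bounds for nonlinear SAE

We first explain why the usual arguments do not give the result we want.

One strategy is uniform convergence. If $\mathcal H$ has Rademacher complexity $\sqrt{D/t}$, vector contraction [1] bounds the gap for (2) by a multiple of $\sqrt{kD/t}$. This is adequate for small $k$, but the dependence on $k$ is unavoidable even for linear encoders [3].

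A second strategy is stability in weight space. It needs a bounded penalty that is strongly convex in a norm controlling the outputs. Any such penalty also gives sublinear online regret through mirror descent [15]. That is impossible for threshold functions [16], and hence for sigmoid units with unbounded weights.

The reconstruction error does make the objective strongly convex in the outputs, as other function-space penalties do [17]. However, it only controls the change in the code *on average over the sample*. Stability concerns the change *at the replaced example*, and a nonlinear encoder can concentrate its change there. The representative set of [7] rules this out by assumption.

We instead resample a block of $s$ examples. Strong convexity shows that the code of each block member hardly depends on the other members. Its dependence on its own example therefore has an almost fixed direction, which a scalar Rademacher average can control.

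**Primary Result**

**Assumption 1.** *The class $\mathcal F$ is convex, and its encoders take values in the unit ball of $\mathcal U$.*

**Assumption 2.** *The loss $\ell_p(\cdot,y)$ is convex and $\sigma_p$-Lipschitz.*

**Assumption 3.** *On the unit ball, $\ell_r(\cdot,x)$ is $\sigma_r$-Lipschitz and $\ell_r(\cdot,x)-\frac c2\|\cdot\|^2$ is convex, where $c>0$.*

Assumption 3 requires $W_r$ to be injective. With codes measured in the norm $\|W_ru\|$, the last two assumptions correspond to Assumptions 2–4 of [7].

We use two measures of the class. The first is its *directional* Rademacher complexity,

$$\mathfrak R_s=\sup_{x_1,\dots,x_s}\ \sup_{\|a_i\|\le1}\ \mathbb E_\xi\sup_{F\in\mathcal F}\frac1s\sum_{i=1}^s\xi_i\langle a_i,F(x_i)\rangle,$$

where the $\xi_i$ are independent uniform signs. There is one sign per example, whatever the width.

The second measures how well $m$ random inputs determine an encoder. Write $\|G\|_P^2=\mathbb E\|G(x)\|^2$, and let $\|G\|_m^2$ be the corresponding average over $m$ i.i.d. inputs. Define

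$$\rho_m^2=\mathbb E\sup_{F,F'\in\mathcal F}\big(\|F-F'\|_P^2-2\|F-F'\|_m^2\big).$$

This quantity is nonnegative. Averaging over subsamples shows that it is nonincreasing in $m$. Finally, set

$$\sigma=\sigma_p+\lambda\sigma_r,\qquad \Delta=\min_{1\le s\le t/2}\Big(\frac{2\sigma s}{\lambda ct}+4\mathfrak R_s\Big),\qquad \beta=3\Delta+\rho_{\lceil t/2\rceil}.$$

**Theorem 1.** *Under Assumptions 1–3, let $S^1$ be $S$ with its first example replaced by an independent copy. Then*

$$\mathbb E\|F_S(x_1)-F_{S^1}(x_1)\|\le\beta.$$

*The expected primary training and test losses differ by at most $\sigma_p\beta$. For every $F\in\mathcal F$,*

$$\mathbb E\,\mathcal L_p(F_S)\le\mathcal L_p(F)+\lambda\big(\mathcal L_r(F)-\inf_{\mathcal F}\mathcal L_r\big)+\sigma\beta.$$

**Remark:** The block size $s$ plays the role of the number of representative points in [7], but it is chosen only in the analysis. The bias is at most $2\lambda\sigma_r$. It vanishes when one encoder is optimal for both tasks.

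**Theorem 2.** *Under Assumptions 1–3, for every $F\in\mathcal F$, the expected primary test loss of the transductive SAE is at most*

$$\mathcal L_p(F)+2\lambda\big(\mathcal L_r(F)-\inf_{\mathcal F}\mathcal L_r\big)+2\sigma\Delta.$$

For explicit rates, call a problem *standard* if Assumptions 1 and 2 hold with $\sigma_p=1$, the inputs satisfy $\|x\|\le1$, the decoder $W_r$ is an isometric embedding, and $\ell_r(u,x)=\|W_ru-x\|^2$. Then $c=2$ and $\sigma_r=4$.

**Corollary 1.** *Consider a standard problem with $\mathfrak R_s\le\sqrt{D/s}$ for all $s$, where $1\le D\le t$. For $\lambda\le1$, the expected generalization gap of SAE is at most*

$$42\,\big(D/\lambda t\big)^{1/3}+\rho_{\lceil t/2\rceil}.$$

*For $\lambda=(D/t)^{1/4}$, the excess risk is $O((D/t)^{1/4}+\rho_{\lceil t/2\rceil})$ for SAE and $O((D/t)^{1/4})$ for the transductive SAE.*

**Corollary 2.** *Suppose $D\ge1$ and $\mathbb E_\xi\sup_{h\in\mathcal H}|\sum_{i\le m}\xi_ih(x_i)|\le\sqrt{Dm}$ for all $m$ and all inputs. Then every class (2), at every width $k$, satisfies*

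$$\mathfrak R_s\le\sqrt{\frac{\pi D}{2s}},\qquad \rho_m^2\le C\,\frac{D\log^3(2m)}m,$$

*where $C$ is an absolute constant.*

One may take $D$ proportional to the pseudo-dimension of $\mathcal H$. For ReLU networks with $p$ parameters and $L$ layers, this is $O(pL\log p)$, with no bound on the weights [18]. The required sample size is thus governed by one unit of the code, whereas uniform convergence pays for all $k$ units.

## 4 Learning with SAE: Utility and limits of reconstruction error

We now ask which classes SAE can learn, and whether the rates above can be improved.

**Every learnable class is learned.** Call $\mathcal F$ *learnable* if some algorithm has excess risk at most $o(1)$ as $t\to\infty$, uniformly over distributions and convex 1-Lipschitz primary losses. The algorithm may output any map into the unit ball.

**Theorem 3.** *Under Assumptions 1 and 3, the following are equivalent:*

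1. *$\mathcal F$ is learnable.*
2. *$\mathfrak R_s\to0$.*
3. *The transductive SAE with $\lambda=t^{-1/4}$ learns $\mathcal F$.*

This includes infinite-dimensional codes, for which unregularized training can fail on learnable classes [4]. The penalty and its weight do not depend on the class.

**The test inputs cannot always be omitted.** Let the input be uniform on $n=200t^2$ points. Assign orthonormal vectors $g_v$ to the $t$-subsets $v$ of these points, and let $\mathcal F$ be the convex hull of the maps $F_v(x)=g_v\mathbf 1\{x\notin v\}$. Bounding the maximum over $v$ by the Euclidean norm over $v$ gives $\mathfrak R_s\le1/\sqrt s$.

Take $\ell_p=\|u\|$ and $\ell_r=\|u\|^2+1$; the latter arises for unit inputs orthogonal to the range of $W_r$. With probability at least $0.99$, the training inputs and a test input are all distinct. For every $\lambda$, the only minimizer of (1) is then the $F_v$ indexed by the training set, and its test loss is 1. The average of all the $F_v$ has risk below $0.08$. So the term $\rho$ in Theorem 1 cannot be removed.

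**The cube root is exact.** Even when $\rho$ is small, the $O(1/t)$ rate of [7] does not extend to general classes.

**Theorem 4.** *Let $1\le D\le t$, $\lambda_0\in(0,1]$ and $\gamma=\min\{1,(D/\lambda_0t)^{1/3}\}$. There is a finite-dimensional standard problem, with $\mathfrak R_s,\rho_s\le\sqrt{D/s}$ for all $s$, on which both versions of SAE have the following properties, however the minimizer is chosen.*

*(a) For every $\lambda\in[0,\lambda_0]$, the expected generalization gap is at least $\gamma/500$ and the excess risk is at least $\gamma/5000$.*

*(b) If $\lambda_0=(D/t)^{1/4}$, the excess risk is at least $(D/t)^{1/4}/5000$ for every $\lambda\ge0$.*

Both rates in Corollary 1 are therefore tight up to constants. Taking $\lambda_0=D/t$ also shows that training without reconstruction can have constant excess risk.

The construction uses a nonsmooth loss and a very wide code. Like those of Feldman [5] and Burla and Livni [19], it writes the sample into the solution. The new ingredient is an encoding at all scales simultaneously, which makes the overfitting solution a sharp minimum.

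**Repeated reconstruction is nearly minimax.** The slow rate is a limitation of training once. Consider a standard problem, set $G_0(x)=W_r^\top x$, and train in rounds, each on $m$ fresh examples:

$$G_j\in\arg\min_{F\in\mathcal F}\frac1m\sum_{i=1}^m\Big[\ell_p(F(x_i),y_i)+\lambda_j\big\|W_rF(x_i)-W_rG_{j-1}(x_i)\big\|^2\Big].\tag{3}$$

The first round is an ordinary SAE. Each later round reconstructs the previous round's reconstruction. The doubling schedule below adapts iterative localization [20] from weight space to the outputs.

**Theorem 5.** *Consider a standard problem with $\mathfrak R_s\le\sqrt{D/s}$ for all $s$. Suppose $\max\{\sqrt{D/m},\rho_m\}\le\delta\le1/2$. Set $\lambda_j=2^j\delta$ and $K=\lceil2\log_2(1/\delta)\rceil$. Then $G_K$ has excess risk at most $440K\delta$.*

For the classes of Corollary 2, the choice $m=\lfloor t/\lceil\log_2t\rceil\rfloor$ gives excess risk $O(\sqrt{D/t}\,\log^3t)$ from $t$ examples, at every width. The output is a single encoder in $\mathcal F$, and no test inputs are used. No algorithm improves on $\sqrt{D/t}$ in the worst case, because scalar encoders on $\lfloor D\rfloor$ inputs already contain agnostic binary classification [21, Chapter 5].

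## 5 Conclusion

We showed that reconstruction stabilizes convex classes of nonlinear encoders, and determined its worst-case rate. With the test inputs included, it learns every such class that is learnable for all convex Lipschitz losses. With repetition, it is nearly minimax for wide mixtures of networks. The analysis concerns global minimizers, and does not address the cost of finding them. Jointly trained decoders and nonconvex encoder classes are not covered.

# A Proof of Main Theorems

Both versions of SAE minimize a sum $J(F)=\sum_i\ell_i(F(x_i))$ over one or two independent groups of $t$ i.i.d. examples. Labeled examples carry the loss $\ell_p+\lambda\ell_r$, and test inputs carry $\lambda\ell_r$. Each $\ell_i$ is $\sigma$-Lipschitz and $\lambda c$-strongly convex on the unit ball.

Write $F_S$ for the minimizer in either case. Its values at the sample inputs are unique by strong convexity, so they do not depend on the order of the examples within a group.

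Let $s$ attain the minimum defining $\Delta$. The *block* $I$ consists of the first $s$ indices of each group, and the *core* $C$ consists of the rest. For each fixed input $x$, define

$$\mu(x)=\mathbb E[F_S(x)\mid z_C].$$

The function $\mu$ is independent of the block. Since $\mathcal F$ is convex, $\mu$ lies in its closure, both in $L^2(P)$ and on any finite set of inputs. Put

$$q=\frac1{|I|}\sum_{i\in I}\mathbb E\|F_S(x_i)-\mu(x_i)\|,\qquad V=\frac1{|C|}\sum_{i\in C}\mathbb E\|F_S(x_i)-\mu(x_i)\|^2.$$

In each sum, terms from the same group are equal by exchangeability.

**Lemma 1.** $q\le\Delta$ *and* $V\le\Delta^2$.

**Proof:**

**Part 1: The block has little effect on the core.** Optimality and strong convexity give

$$J(\mu)-J(F_S)\ge\frac{\lambda c}2\sum_{i\in C}\|F_S(x_i)-\mu(x_i)\|^2.$$

For $i\in C$, conditioning on $z_C$ fixes $\ell_i$, and $\mu(x_i)$ is the conditional mean of $F_S(x_i)$. Jensen's inequality for strongly convex functions gives

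$$\mathbb E\big[\ell_i(\mu(x_i))-\ell_i(F_S(x_i))\big]\le-\frac{\lambda c}2\,\mathbb E\|F_S(x_i)-\mu(x_i)\|^2.$$

The block terms contribute at most $\sigma|I|q$ to $\mathbb E[J(\mu)-J(F_S)]$. Hence $\lambda c|C|V\le\sigma|I|q$. Since $|I|/|C|\le2s/t$,

$$V\le\kappa q,\qquad\text{where }\ \kappa=\frac{2\sigma s}{\lambda ct}.\tag{4}$$

**Part 2: Block members have little effect on one another.** For $i\in I$, let

$$u_i=\mathbb E[F_S(x_i)\mid z_C,z_i].$$

Choose $j\in C$ in the same group as $i$. Removing $z_j$ from the conditioning can only increase the expected conditional variance of $F_S(x_i)$. After exchanging $i$ and $j$, that larger variance is $\mathbb E\|F_S(x_j)-\mu(x_j)\|^2$. The groups have equal weight in both $I$ and $C$, so

$$\frac1{|I|}\sum_{i\in I}\mathbb E\|F_S(x_i)-u_i\|^2\le V.\tag{5}$$

**Part 3: The remaining dependence has a fixed direction.** Condition on $z_C$. The vector $u_i-\mu(x_i)$ is now a function of $z_i$ alone. Let $a_i(z_i)$ be its unit direction, taken to be zero if the vector vanishes. For an independent copy $\tilde z_i$ of $z_i$,

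$$\mathbb E\|u_i-\mu(x_i)\|=\mathbb E\langle a_i(z_i),F_S(x_i)\rangle-\mathbb E\langle a_i(\tilde z_i),F_S(\tilde x_i)\rangle.$$

Sum over the $s$ block indices of one group, and replace $F_S$ by a supremum. The sum is at most

$$\mathbb E\sup_{F\in\mathcal F}\sum_i\big[\langle a_i(z_i),F(x_i)\rangle-\langle a_i(\tilde z_i),F(\tilde x_i)\rangle\big]\le2s\,\mathfrak R_s.$$

The inequality is symmetrization: exchanging $z_i$ and $\tilde z_i$ changes the sign of the $i$-th term and preserves the joint law. Therefore

$$\frac1{|I|}\sum_{i\in I}\mathbb E\|u_i-\mu(x_i)\|\le2\mathfrak R_s.\tag{6}$$

**Combining the three parts.** By (4)–(6),

$$q\le\sqrt{\kappa q}+2\mathfrak R_s\le\frac{\kappa+q}2+2\mathfrak R_s.$$

Thus $q\le\kappa+4\mathfrak R_s=\Delta$, and $V\le\kappa q\le\Delta^2$. ∎

**Proof of Theorem 1:** Obtain $\tilde S$ from $S$ by resampling the block. Given the core, $F_S$ and $F_{\tilde S}$ are i.i.d. with mean $\mu$. The core has at least $\lceil t/2\rceil$ inputs. With $\rho=\rho_{\lceil t/2\rceil}$, it follows that

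$$2\,\mathbb E\|F_S-\mu\|_P^2=\mathbb E\|F_S-F_{\tilde S}\|_P^2\le4V+\rho^2.$$

The pair $(F_{S^1},\mu)$ has the same law as $(F_S,\mu)$ and is independent of $x_1$. Hence

$$\mathbb E\|F_S(x_1)-F_{S^1}(x_1)\|\le q+\sqrt{2V+\rho^2/2}\le\beta.$$

The expected training loss is the expected loss of $F_S$ at $z_1$. The expected test loss is that of $F_{S^1}$ at $z_1$. They differ by at most $\sigma_p\beta$ for $\ell_p$, and by at most $\sigma\beta$ for $\ell_p+\lambda\ell_r$. Since $F_S$ minimizes (1),

$$\mathbb E(\mathcal L_p+\lambda\mathcal L_r)(F_S)\le(\mathcal L_p+\lambda\mathcal L_r)(F)+\sigma\beta.$$

The last claim follows from $\mathcal L_r(F_S)\ge\inf_{\mathcal F}\mathcal L_r$. ∎

**Proof of Theorem 2:** Let $q_1$ and $q_2$ be the values of $\mathbb E\|F_S(x_i)-\mu(x_i)\|$ for a labeled block member and a test block member. Then $q_1+q_2=2q\le2\Delta$.

Since $\mu$ is independent of the block, the expected test loss is at most $\mathbb E\mathcal L_p(\mu)+\sigma_pq_2$. Optimality and exchangeability give

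$$(\mathcal L_p+2\lambda\mathcal L_r)(F)\ \ge\ \frac{\mathbb EJ(F_S)}t\ \ge\ \mathbb E(\mathcal L_p+2\lambda\mathcal L_r)(\mu)-\sigma q_1-\lambda\sigma_rq_2.$$

Combine these bounds and use $\mathcal L_r(\mu)\ge\inf_{\mathcal F}\mathcal L_r$. ∎

# B Specific rates for the Main Theorems

**Proof of Corollary 1:** Let $\gamma=(D/\lambda t)^{1/3}$. If $\gamma>1/4$, the claims are trivial, because $\ell_p(\cdot,y)$ varies by at most 2 on the unit ball. Otherwise take $s=\lceil D/\gamma^2\rceil\le2\gamma\lambda t\le t/2$. Since $\sigma\le5$ and $c=2$, we get $\Delta\le10\gamma+4\gamma$. Apply Theorems 1 and 2, noting that $\gamma=\lambda$ when $\lambda=(D/t)^{1/4}$. ∎

The next lemma is the familiar repetition argument from the theory of type 2 spaces.

**Lemma 2.** *If $\mathfrak R_s\le\sqrt{D/s}$ for all $s$, then for any finite list of inputs $x_i$ and vectors $a_i$,*

$$\mathbb E_\xi\sup_{F\in\mathcal F}\sum_i\xi_i\langle a_i,F(x_i)\rangle\le\Big(\frac{\pi D}2\sum_i\|a_i\|^2\Big)^{1/2}.$$

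**Proof:** Discard the zero vectors, and repeat each pair $(x_i,a_i/\|a_i\|)$ exactly $\lfloor N\|a_i\|^2\rfloor$ times. Apply the hypothesis and divide by $\sqrt N$. The supremum is a Lipschitz function of finitely many normalized sums of signs, which have bounded second moments. As $N\to\infty$, the central limit theorem gives

$$\mathbb E\sup_F\sum_ig_i\langle a_i,F(x_i)\rangle\le\Big(D\sum_i\|a_i\|^2\Big)^{1/2}$$

for independent standard Gaussians $g_i$. Condition on their signs and apply Jensen's inequality, using $\mathbb E|g_i|=\sqrt{2/\pi}$. ∎

**Proof of Corollary 2:** Taking the convex hull preserves Rademacher averages. Applying Lemma 2 to $\operatorname{conv}\mathcal H$ in each coordinate, and then Cauchy–Schwarz, gives

$$s\,\mathfrak R_s\le\sup_{\|a_i\|\le1}\sqrt{\frac{\pi D}{2k}}\ \sum_{j=1}^k\Big(\sum_{i=1}^sa_{ij}^2\Big)^{1/2}\le\sqrt{\frac{\pi Ds}2}.$$

For $\rho_m$, we use [22, Theorem 1] with the loss $u^2$. For a class of $[-2,2]$-valued functions with worst-case normalized Rademacher complexity $r_m$, it implies that, with probability at least $1-\eta$, every member $g$ satisfies

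$$\|g\|_P^2\le2\|g\|_m^2+C'\Big(r_m^2\log^3(2m)+\frac{\log(1/\eta)}m\Big).$$

Apply this to $\operatorname{conv}\mathcal H-\operatorname{conv}\mathcal H$, for which $r_m\le2\sqrt{D/m}$. Average over the $k$ coordinates of $F-F'$ and integrate the tail bound. ∎

# C Proofs for Section 4

**Proof of Theorem 3:** Suppose $\mathfrak R_s\to0$ and $\lambda=t^{-1/4}$. Then $\Delta\to0$, so Theorem 2 gives statement 3. Statement 3 implies statement 1 by completing each test input to a batch, as in Section 2.

For the remaining implication, fix $N$ pairs $(x_i,a_i)$ with $\|a_i\|\le1$, and draw signs $\xi_i$. Generate examples $(x_i,\xi_ia_i)$ with $i$ uniform, and use $\ell_p(u,y)=-\langle u,y\rangle$.

Averaged over the signs, $\inf_{\mathcal F}\mathcal L_p$ is minus the Rademacher average of these pairs. Given the sampled indices, the signs of all other indices are independent of the learner's output. Its expected risk is therefore at least $-t/N$. Every learner thus has worst-case excess risk at least $\mathfrak R_N-t/N$ for all $N$. Letting $N\to\infty$ and then $t\to\infty$ shows that statement 1 implies statement 2. ∎

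**Proof of Theorem 4:** Set

$$\varepsilon=\gamma/160,\qquad M=\lfloor D/\gamma^2\rfloor,\qquad n=200t^2.$$

We have $\sqrt{D/t}\le\gamma\le1$ and $\lambda_0t\gamma^3\le D$. Consequently,

$$1\le M\le t,\qquad\varepsilon^2M\le D/4,\qquad\lambda_0\varepsilon t\le M/80.\tag{7}$$

**Part 1: Construction.** The input is uniform on $n$ unit vectors orthogonal to the range of $W_r$. We identify them with $[n]$ and set $y=x$. The reconstruction loss is then the squared norm of the code, plus 1.

Let $\phi:[n]\to[M]$ be a uniformly random map, whose level sets we call cells. Let $\theta$ be independent and uniform on $[0,\pi/2]$. These two variables only index coordinates: we work in the Hilbert space of square-integrable functions of $(\phi,\theta)$ with values in $(\mathbb R^2)^{\otimes n}$.

Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(\sin\theta,-\cos\theta)$. For each $t$-subset $v\subset[n]$, define

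$$F_v(x)(\phi,\theta)=\varepsilon\bigotimes_{l=1}^n\begin{cases}e_\theta&\text{if }l\in v\text{ and }\phi(l)=\phi(x),\\ e_0&\text{otherwise.}\end{cases}$$

Let $\Pi_y$ be the orthogonal projection that projects the $y$-th tensor factor onto $e_\theta^\perp$. Then $\|\Pi_xF_v(x)\|$ equals $0$ for $x\in v$, and $\varepsilon/\sqrt2$ for $x\notin v$.

The encoders are the maps $x\mapsto(F(x),w)$, where $F\in\operatorname{conv}\{F_v\}$ and $w\in[0,1/2]$ is a constant. Their values have norm at most 1 and span a finite-dimensional space, which we take as $\mathcal U$. The primary loss is

$$\ell_p((u,w),y)=\tfrac12\|\Pi_yu\|-2\varepsilon w.$$

It is convex and 1-Lipschitz, and the training objective separates in $F$ and $w$.

**Part 2: Complexity.** For fixed $\phi$, the component $F(x)(\phi,\cdot)$ depends only on the cell of $x$, and has norm at most $\varepsilon$. The contribution of $F$ to $s\mathfrak R_s$ is therefore at most

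$$\sup_{x_i,a_i}\ \varepsilon\,\mathbb E_\phi\sum_{b=1}^M\Big(\sum_{i:\phi(x_i)=b}\|a_i(\phi,\cdot)\|^2\Big)^{1/2}\le\varepsilon\sqrt{Ms}.$$

The constant $w$ contributes at most $\sqrt s/2$. By (7), $\mathfrak R_s\le\sqrt{D/s}$.

For a cell of probability $p>0$ and empirical frequency $\hat p$ among $s$ inputs, $(p-2\hat p)_+\le(p-\hat p)^2/p$. The right side has expectation at most $1/s$. The constant $w$ makes no positive contribution to $\rho_s^2$, so $\rho_s^2\le4\varepsilon^2M/s\le D/s$.

**Part 3: The minimizer memorizes the sample.** With probability at least $0.99$, the $t$ training inputs and $t$ test inputs are all distinct. Work on this event. Let $A$ be the set of training inputs and $Q$ the set of reconstructed inputs, so that $|A|=t$ and $|Q|\le2t$.

Take any $F=\sum_vp_vF_v$ in the convex hull. Let $N_v$ be the expected number of cells that meet $v\triangle A$.

For $x\in A$, obtain a unit vector $T_x$ from $F_A(x)/\varepsilon$ by replacing its $x$-th factor with $e_\theta^\perp$. It lies in the range of $\Pi_x$, and is orthogonal to $F_v(x)$ when $x\in v$. When $x\notin v$, let $r_x\ge1$ count the elements of $v\triangle A$ in the cell of $x$. Then

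$$\langle T_x,F_v(x)\rangle=\varepsilon\,\mathbb E[\sin\theta\cos^{r_x-1}\theta]=\frac{2\varepsilon}\pi\,\mathbb E\frac1{r_x}.$$

The sum of $1/r_x$ over $x\in v\triangle A$ counts the cells met by that set. All its terms have the same expectation, and exactly half of them belong to $A\setminus v$. Thus

$$\sum_{x\in A}\tfrac12\|\Pi_xF(x)\|\ \ge\ \frac\varepsilon{2\pi}\sum_vp_vN_v.\tag{8}$$

The left side is zero for $F=F_A$.

We next bound the possible saving in reconstruction error. By convexity,

$$\|F_A(x)\|^2-\|F(x)\|^2\le2\langle F_A(x),F_A(x)-F(x)\rangle\le2\varepsilon^2\sum_vp_v\Pr(\text{the cell of }x\text{ meets }v\triangle A).$$

For $x\notin v\triangle A$, this probability equals $N_v/M$. With $j=|v\triangle A|\le2t$, we have $N_v=M(1-(1-1/M)^j)$. Concavity in $j$ and $M\le t$ give $N_v\ge jM/(4t)$. The probabilities therefore sum over $Q$ to at most $2tN_v/M+j\le6tN_v/M$. For $\lambda\le\lambda_0$, (7) gives

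$$\lambda\sum_{x\in Q}\big(\|F_A(x)\|^2-\|F(x)\|^2\big)\le\frac{12\varepsilon}{80}\sum_vp_vN_v.\tag{9}$$

Since $12/80<1/(2\pi)$, and $N_v>0$ for $v\ne A$, (8) and (9) show that $F_A$ is the unique minimizer.

**Part 4: Its risk.** Let $\lambda\le\lambda_0$, and consider the term $\frac12\|\Pi_xF(x)\|$ of the loss. Its expected test value is at least $0.99\,\varepsilon/(2\sqrt2)\ge0.35\varepsilon$. Its expected training value is at most $0.005\varepsilon$. The term in $w$ has no gap, so the gap is at least $0.345\varepsilon\ge\gamma/500$.

For comparison, take $F=(F_v+F_{v'})/2$ with $v,v'$ disjoint. For $x\notin v\cup v'$, let $r\sim\mathrm{Binomial}(2t,1/M)$ count their elements in the cell of $x$. Then

$$\|\Pi_xF(x)\|^2=\varepsilon^2\Big(\frac14+\frac12\mathbb E[\sin^2\theta\cos^r\theta]\Big)\le\varepsilon^2\Big(\frac14+\frac{e^{-2}}4+\frac1{3\pi}\Big)\le(0.625\varepsilon)^2.$$

For $x\in v\cup v'$, the norm is $\varepsilon/(2\sqrt2)$, which is smaller. The optimal risk of this term is thus at most $0.3125\varepsilon$. The excess risk is at least $0.0375\varepsilon\ge\gamma/5000$, which proves (a).

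In case (b), $\lambda_0=\gamma=160\varepsilon$, and it remains to treat $\lambda>\lambda_0$. Both versions then choose $w\le\varepsilon/\lambda\le1/4$, which costs at least $\varepsilon/2$ relative to $w=1/2$. The other term of the loss is nonnegative, so the excess risk is at least $\varepsilon/2-0.3125\varepsilon\ge\gamma/5000$. ∎

**Proof of Theorem 5:** Note that $\lambda_j\delta\le2$ for $j\le K$, and that $\lambda_K\ge1/\delta$.

**Part 1: One round.** Condition on the rounds before $j$, and define

$$\mu_j=\mathbb EG_j,\qquad d=\|\mu_j-G_{j-1}\|_P,\qquad\Phi(F)=\mathcal L_p(F)+\lambda_j\|F-G_{j-1}\|_P^2.$$

Let $\hat\Phi$ be the objective in (3). As in [23], we linearize the loss at a point independent of the current sample; here that point is $\mu_j$. Choose $a(z)$ to be a subgradient of $\ell_p(\cdot,y)$ at $\mu_j(x)$, plus $2\lambda_j(\mu_j-G_{j-1})(x)$. Its $L^2(P)$ norm is at most $1+2\lambda_jd$, and

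$$\hat\Phi(G_j)\ge\hat\Phi(\mu_j)+\frac1m\sum_i\langle a(z_i),(G_j-\mu_j)(x_i)\rangle+\lambda_j\|G_j-\mu_j\|_m^2.$$

Because $\mu_j=\mathbb EG_j$, the expectation of the middle term is the expected difference between the sample and population averages of $\langle a,G_j\rangle$. By symmetrization and Lemma 2, it is at least $-\sqrt{2\pi D/m}\,(1+2\lambda_jd)$.

Also, $\mathbb E\hat\Phi(G_j)\le\Phi(F)$ for every fixed $F\in\mathcal F$, and hence for every $F$ in the $L^2(P)$ closure of $\mathcal F$. For such $F$,

$$\Phi(\mu_j)+\lambda_j\,\mathbb E\|G_j-\mu_j\|_m^2\le\Phi(F)+3\delta(1+2\lambda_jd).\tag{10}$$

For $j\ge2$, take $F=G_{j-1}$. This gives $\lambda_jd^2\le d+3\delta(1+2\lambda_jd)\le13d+3\delta$. Therefore $(\lambda_jd)^2\le13\lambda_jd+6$, and $\lambda_jd\le14$. For $j=1$, we have $\lambda_1d\le4\delta\le2$ directly. In both cases the last term of (10) is at most $87\delta$, so

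$$\mathcal L_p(\mu_j)\le\mathcal L_p(F)+\lambda_j\|F-G_{j-1}\|_P^2+87\delta.\tag{11}$$

Taking $F=\mu_j$ in (10) gives $\lambda_j\mathbb E\|G_j-\mu_j\|_m^2\le87\delta$. Now apply the definition of $\rho_m$, approximating $\mu_j$ in $L^2(P)$ by fixed members of $\mathcal F$:

$$\lambda_j\,\mathbb E\|G_j-\mu_j\|_P^2\le174\delta+\lambda_j\delta^2\le176\delta.\tag{12}$$

**Part 2: Summing over rounds.** For $j=1$, (11) gives $\mathcal L_p(\mu_1)\le\inf_{\mathcal F}\mathcal L_p+95\delta$. For $j\ge2$, take $F=\mu_{j-1}$ in (11), and use (12) with $\lambda_j=2\lambda_{j-1}$:

$$\mathbb E\mathcal L_p(\mu_j)\le\mathbb E\mathcal L_p(\mu_{j-1})+439\delta.$$

Finally, (12) and $\lambda_K\ge1/\delta$ give $\mathbb E\|G_K-\mu_K\|_P\le14\delta$. The excess risk of $G_K$ is at most $95\delta+439(K-1)\delta+14\delta\le440K\delta$. ∎
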